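# Error amplification with depth in the active learning of tree tensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Haberstich, Nouy and Perrin learns a tree tensor network from the leaves to the root, by optimal weighted least-squares projections and principal component analyses. Its error bound is exponential in the depth of the tree, and its authors left open whether any function behaves in this way. We show that a small perturbation of the sine of a sum does. On any binary tree, with the true ranks prescribed and at most $n$ points per projection, a discretization error made at depth $L\gg n$ is multiplied by $\exp(\Omega(L/n))$ with high probability, until the relative error reaches a constant. All principal component analyses are exact in this example. The result holds for every stable projection whose points are selected from fresh optimal samples through their Gram matrices, which includes boosting and greedy subsampling. We also improve the upper bound, under the original assumption on the empirical principal components, and examples of higher rank show that the new growth rate is asymptotically optimal. On a linear tree in dimension $d$, the algorithm needs $\Omega(d^2/\log d)$ evaluations to have a polynomial quasi-optimality constant, for networks with $O(d)$ parameters.

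**Keywords:** tree-based tensor formats, active learning, weighted least-squares, quasi-optimality, lower bounds

## 1 Introduction

Tree tensor networks represent a function of $d$ variables with a number of parameters that is linear in $d$ when the ranks and the univariate feature spaces have bounded size [9]. If the whole function is available, successive singular value decompositions give a squared error within a factor $O(d)$ of the best one [6]. If the function is a costly black box, one would like a similar guarantee from about as many evaluations as there are parameters.

Haberstich, Nouy and Perrin [8], building on Nouy [14], proposed an algorithm with this aim. At each node of a dimension tree, it projects the function onto the tensor product of the spaces found at the sons, and keeps the principal components. The projection is the boosted version [7] of the optimal weighted least-squares method of Cohen and Migliorati [4]. If one projection is quasi-optimal in expectation with constant $1+\gamma$, the bound of [8] multiplies the squared error made at level $l$ by about $(4(1+\gamma))^l$. This growth was not seen in the experiments of [8], where the level is capped at three when tolerances are chosen. The conclusion of that paper leaves open whether some functions realize the bound.

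Constants that grow geometrically along the tree are common in this area. Upper bounds for cross interpolation are given in [10, 16, 17], and for randomized decompositions in [1, 12]. There are also negative results of a different kind. Worst-case sample estimates for nonlinear least squares over tensor networks are as large as those for the ambient space [5, 18], and Kronecker-structured queries are subject to exponential lower bounds [13]. These rest on tensors that are hard to detect, and do not concern the propagation of errors. For a single regression in dimension $m$ from $n$ points, a relative excess error of order $m/n$ is unavoidable in the worst case [3]. That bound cannot simply be iterated, since the residual at one node is produced by the algorithm at the previous nodes. We know of no earlier lower bound in terms of depth for the algorithm of [8].

In this work we show that the exponential growth occurs, and we determine its rate. The simplest example is a perturbation of a standard test function [15],
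$$
u(x)=\sin(x_1+\dots+x_d)+\varepsilon\sin(2x_1+x_2+\dots+x_d),\qquad x\in[0,2\pi)^d, \tag{1}
$$
with features $\cos x_\nu$ and $\sin x_\nu$. All its ranks equal two, and its best squared approximation error is $\varepsilon^2/2$. Let the leaf $\{1\}$ have level $L$ in a binary tree, prescribe ranks two, and use at most $n$ points in each projection. We prove that, with probability at least $1-t$, the output $u^\star$ satisfies
$$
\|u-u^\star\|^2\ \ge\ \min\Big\{c,\ \frac t2\exp\Big(\frac{L-1}{n+n_0}\Big)\frac{\varepsilon^2}{2}\Big\}.
$$
The positive constants $c$ and $n_0$ depend only on the stability threshold of the projections. In particular, they do not depend on the amount of boosting or subsampling.

In the other direction, we replace the base $4(1+\gamma)$ by $1+(1+\tau)\gamma$ for any $\tau>0$, and we show that the coefficient of $\gamma$ cannot be taken below one. Together, the two bounds determine how many points each tree requires.

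Section 2 describes the algorithm and the projections that we allow. Section 3 states the lower and upper bounds, and Section 4 deduces the number of evaluations. The proofs are in the appendix.

## 2 Learning tree tensor networks with optimal least-squares

Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be a probability measure on $\mathcal X_1\times\dots\times\mathcal X_d$, and let $D=\{1,\dots,d\}$. A subscript $\alpha\subset D$ refers to the group of variables in $\alpha$, and $\alpha^c=D\setminus\alpha$. We write $\|\cdot\|$ for $L^2$ norms and $|\cdot|$ for Euclidean and Frobenius norms. The orthogonal projection onto $U$ is $P_U$. An operator on $L^2_{\mu_\alpha}$ acts on $L^2_\mu$ through the variables $x_\alpha$, and on vector-valued functions componentwise.

### 2.1 Tree tensor networks

Let $T$ be a dimension partition tree. Its root is $D$, its set of leaves $\mathcal L(T)$ consists of the singletons, and every other node $\alpha$ is partitioned by its sons $S(\alpha)$, of which there are at least two. The level $l(\alpha)$ is the distance to the root. The *linear tree* has interior nodes $\{1,\dots,k\}$, $2\le k\le d$.

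The minimal subspace $W_\alpha$ of a function $u$ is the smallest closed space such that $u\in W_\alpha\otimes L^2_{\mu_{\alpha^c}}$. Its dimension is $\operatorname{rank}_\alpha(u)$. Given finite-dimensional spaces $V_\nu\subset L^2_{\mu_\nu}$ and ranks $r=(r_\alpha)$, we set $V=\bigotimes_\nu V_\nu$ and
$$
\mathcal T_r^T(V)=\{v\in V:\operatorname{rank}_\alpha(v)\le r_\alpha\text{ for }\alpha\in T\setminus\{D\}\}.
$$
The best approximation error, the truncation errors and, for leaves, the discretization errors are
$$
e(u)=\inf_{v\in\mathcal T_r^T(V)}\|u-v\|,\qquad e_\alpha(u)=\min_{\operatorname{rank}_\alpha(v)\le r_\alpha}\|u-v\|,\qquad e^{\rm dis}_\alpha(u)=\|u-P_{V_\alpha}u\|.
$$
The last two are at most $e(u)$.

### 2.2 Admissible projections

Let the components of $\varphi$ form an orthonormal basis of an $m$-dimensional space $V_\alpha\subset L^2_{\mu_\alpha}$. The optimal weight, the optimal measure and the one-point Gram matrix are
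$$
w=m/|\varphi|^2,\qquad d\rho=w^{-1}d\mu_\alpha,\qquad \pi(x)=w(x)\varphi(x)\varphi(x)^T.
$$

**Definition 2.1.** Let $0<\delta<1$. A *$\delta$-admissible projection* $Q_\alpha$ onto $V_\alpha$ is obtained as follows.

1. Draw candidates $\tilde x^1,\tilde x^2,\dots$ that are independent with law $\rho$, conditionally on all earlier computations.
2. Select finitely many distinct indices, giving points $x^1,\dots,x^{z_\alpha}$, and weights $\omega_i>0$ with sum one. The selection may be any measurable function of the whole sequence $(\pi(\tilde x^j))_j$, of the earlier computations and of independent random variables. It must ensure that
$$
G=\sum_i\omega_i\pi(x^i)\succeq(1-\delta)I\quad\text{almost surely}.
$$
3. Let $Q_\alpha f$ minimize $\sum_i\omega_iw(x^i)(f(x^i)-g(x^i))^2$ over $g\in V_\alpha$.

If $V_\alpha=\{0\}$, we set $Q_\alpha=0$ and $z_\alpha=0$.

The boosted projection of [7, 8] draws $M$ samples of size $n$ and keeps the one that minimizes $\|G-I\|_{\rm op}$. It repeats this until $\|G-I\|_{\rm op}\le\delta$, and may then remove points greedily while this inequality holds. Every decision is a function of averages of the matrices $\pi(\tilde x^j)$, so the projection is $\delta$-admissible for all values of its other parameters.

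For upper bounds, we use deterministic numbers $\gamma_\alpha$ such that, conditionally on the earlier computations,
$$
\mathbb E\|Q_\alpha f-P_{V_\alpha}f\|^2\le\gamma_\alpha\|f-P_{V_\alpha}f\|^2\qquad\text{for all }f\in L^2_{\mu_\alpha}. \tag{2}
$$
This is quasi-optimality with constant $1+\gamma_\alpha$. The next lemma combines arguments of [4] and [7].

**Lemma 2.2.** *Let $\dim V_\alpha\le m$, $0<\eta<1$ and $n\ge d_\delta^{-1}m\log(2m/\eta)$, where $d_\delta=(1+\delta)\log(1+\delta)-\delta$. The boosted projection without subsampling satisfies (2) with*
$$
\gamma_\alpha=\frac{M}{(1-\eta^M)(1-\delta)^2}\,\frac mn .
$$

### 2.3 Description of the algorithm

We study Algorithm 1 of [8] with prescribed ranks. The nodes $\alpha\ne D$ are visited by decreasing level, and three steps are performed at each.

1. If $\alpha$ is not a leaf, set $V_\alpha=\bigotimes_{\beta\in S(\alpha)}\widehat U_\beta$.
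2. Draw an admissible projection $Q_\alpha$ onto $V_\alpha$.
3. Draw $z_{\alpha^c}\ge r_\alpha$ independent points $x^j_{\alpha^c}$ from $\mu_{\alpha^c}$. Let $\widehat U_\alpha$ be spanned by the $r_\alpha$ dominant principal components of the functions $Q_\alpha u(\cdot,x^j_{\alpha^c})$, omitting those with singular value zero.

The output is $u^\star=Q_Du$, where $Q_D$ is an admissible projection onto $V_D=\bigotimes_{\beta\in S(D)}\widehat U_\beta$. The node $\alpha$ costs $z_\alpha z_{\alpha^c}$ evaluations. Our results also hold if step 3 uses the exact principal components of $Q_\alpha u$.

The analysis in [8] assumes that step 3 is accurate. We need only the averaged form of that assumption, and only for upper bounds:
$$
\mathbb E\|Q_\alpha u-P_{\widehat U_\alpha}Q_\alpha u\|^2\le C_2\,\mathbb E\,e_\alpha(Q_\alpha u)^2,\qquad\alpha\ne D. \tag{3}
$$

## 3 Error analysis

### 3.1 A family of test functions

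Fix $p\ge2$. Let $\mathcal X_1$ be the unit sphere $S^{p-1}$, and let $\mathcal X_\nu=SO(p)$ for $\nu\ge2$, all with uniform measures. Let $V_1$ be the space of linear forms. For $\nu\ge2$, let $V_\nu=F$ be the span of the matrix entries. We write
$$
q=\dim F=\begin{cases}2,&p=2,\\ p^2,&p\ge3,\end{cases}\qquad m=pq.
$$
With $\mathbf e_1,\dots,\mathbf e_p$ the canonical basis, define
$$
u_\varepsilon(x)=\mathbf e_p^Tx_d\cdots x_2\big(x_1+\varepsilon\xi(x_1)\big),\qquad \xi(x_1)=2(\mathbf e_1^Tx_1)x_1-\mathbf e_1. \tag{4}
$$
The map $\xi$ is even and $|\xi|=1$. For $p=2$, writing each variable as an angle gives the function (1).

Let $T$ be a binary tree, with the variables numbered so that every node is an interval of integers. Any chosen leaf of any binary tree can be made the leaf $\{1\}$ in such a numbering. We denote the path from this leaf to the root by
$$
\{1\}=\alpha_0\subset\alpha_1\subset\dots\subset\alpha_L=D.
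$$
We prescribe $r_\alpha=p$ if $\alpha$ contains $1$ or $d$, and $r_\alpha=q$ otherwise.

**Lemma 3.1.** *For $u=u_\varepsilon$ we have $\operatorname{rank}_\alpha(u)=r_\alpha$ for all $\alpha\in T\setminus\{D\}$, and*
$$
\|u\|^2=(1+\varepsilon^2)/p,\qquad e(u)^2=e^{\rm dis}_{\{1\}}(u)^2=\varepsilon^2/p.
$$
*The other discretization errors vanish. Almost surely, $\widehat U_\alpha=Q_\alpha W_\alpha$ for all $\alpha\neq D$, and $\widehat U_\alpha=W_\alpha$ if $1\notin\alpha$.*

Thus step 3 loses nothing, and both sides of (3) are zero. The only source of error is the discretization at one leaf.

### 3.2 Lower bound

**Theorem 3.2.** *Let $p\ge2$ and $\delta,\tau\in(0,1)$. There are $c,n_0>0$, depending only on $p,\delta,\tau$, with the following property. Take any binary tree, with the feature spaces and ranks of Section 3.1, and any $\varepsilon>0$. Apply the algorithm to $u=u_\varepsilon$ with any $\delta$-admissible projections. For every $t\in(0,1)$, with probability at least $1-t$,*
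$$
\|u-u^\star\|^2\ge\min\Bigg\{c,\ \frac t2\exp\Bigg((1-\tau)\sum_{k=1}^{L-1}\frac{m-p}{z_{\alpha_k}+n_0}\Bigg)e(u)^2\Bigg\}. \tag{5}
$$

The numbers $z_{\alpha_k}$ are the sample sizes actually used, and they may be random. The size of $\varepsilon$ need not depend on the depth. For fixed $\varepsilon\le1/2$ and $z_\alpha\le n$, the relative error therefore exceeds a constant, with probability at least $1/2$, once $L$ exceeds a constant times $n\log(1/\varepsilon)$.

The mechanism is as follows. At a candidate point, the matrix $\pi$ reveals the direction of the vector of learned features. Given this direction, the errors made at earlier nodes keep almost all their variance. They act as independent noise at the selected points, however these points are selected. By the Gauss–Markov argument, at least a fraction of about $(m-p)/z_\alpha$ of this noise goes into a displacement of the new subspace. The displacement adds to the old error, and becomes noise for later nodes.

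Taking $p=2$ and $t=\tau=1/2$, and applying the Cauchy–Schwarz inequality to the sum in (5), we obtain the following.

**Corollary 3.3.** *Apply the algorithm with ranks two and $\delta$-admissible projections to the function (1) on the linear tree. If it uses at most $N$ evaluations in total, however they are allocated to the nodes, then with probability at least $1/2$,*
$$
\|u-u^\star\|^2\ge\min\Big\{c,\ \frac14\exp\Big(\frac{(d-2)^2}{N+n_0d}\Big)e(u)^2\Big\},
$$
*where $c$ and $n_0$ depend only on $\delta$.*

**Remark 3.4.** Truncation errors are amplified in the same way. Let $L\ge2$ and $0<\varepsilon<1$. Let $\sigma$ be the sum of the angles in $\alpha_1\setminus\{1\}$, and $\sigma'$ the sum of those outside $\alpha_1$. Consider
$$
u=\sin(x_1+\sigma+\sigma')+\varepsilon\sin(2x_1-\sigma+\sigma').
$$
Use trigonometric polynomials of degree at most two as features, ranks two, and exact principal components at the leaf $\{1\}$. There is no discretization error, and (5) holds with $p=2$. See the end of Appendix A.3.

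### 3.3 Upper bound

**Theorem 3.5.** *Let $T$ be any dimension tree and $u\in L^2_\mu$, and assume (2) and (3). For $\tau>0$, set*
$$
\Theta_\alpha=\prod_{\beta\in T,\ \beta\supseteq\alpha}\big(1+(1+\tau)\gamma_\beta\big).
$$
*Then*
$$
\mathbb E\|u-u^\star\|^2\le(1+\tau^{-1})C_2\sum_{\alpha\in T\setminus\{D\}}\Theta_\alpha\,e_\alpha(u)^2+\sum_{\alpha\in\mathcal L(T)}\Theta_\alpha\,e^{\rm dis}_\alpha(u)^2. \tag{6}
$$

The proof follows the recursion of [8], with an orthogonal splitting that removes the factor four per level. The lower bound shows that what remains cannot be removed.

**Corollary 3.6.** *Let $0\le\vartheta<1$. Theorem 3.5 becomes false if $(1+\tau)\gamma_\beta$ is replaced by $\vartheta\gamma_\beta$ in $\Theta_\alpha$, even if the right-hand side of (6) is multiplied by a factor subexponential in the depth. It fails on linear trees, with ranks and sample sizes independent of $d$, for the projection of Lemma 2.2 with $M=1$.*

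## 4 Complexity analysis

By (5) and (6), the quantity to control is the sum of the inverse sample sizes along each branch. The cost of doing so is given by a simple recursion. Set
$$
\kappa(\alpha)=0\ \text{ for a leaf},\qquad \kappa(\alpha)=1+\Big(\sum_{\beta\in S(\alpha)}\kappa(\beta)^2\Big)^{1/2}\ \text{ otherwise},\qquad \mathcal N(T)=\kappa(D)^2.
$$

**Lemma 4.1.** *The number $\mathcal N(T)$ is the minimum of $\sum_\alpha n_\alpha$ over positive reals $n_\alpha$, indexed by $T\setminus\mathcal L(T)$, such that $\sum_{\alpha\ni\nu}n_\alpha^{-1}\le1$ for every $\nu\in D$.*

Consider the functions
$$
\sin(x_1+\dots+x_d)+\varepsilon\sin(x_\nu+x_1+\dots+x_d),\qquad\nu\in D,\ \varepsilon>0, \tag{7}
$$
with the features of (1) and ranks two.

**Theorem 4.2.** *Let $T$ be a binary tree and $K\ge2$.*

*(i) Suppose that the projections are $\delta$-admissible and that $z_\alpha\le n_\alpha$, for positive integers $n_\alpha$ fixed in advance. If $\mathbb E\|u-u^\star\|^2\le Ke(u)^2$ for all the functions (7), then*
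$$
\sum_{\alpha\in T}n_\alpha\ge c_\delta\Big(d+\frac{\mathcal N(T)}{\log K}\Big),
$$
*where $c_\delta>0$ depends only on $\delta$.*

*(ii) Consider any feature spaces and ranks such that $\dim V_\nu\le\bar m$ and $\prod_{\beta\in S(\alpha)}r_\beta\le\bar m$. There are $\frac12$-admissible projections with deterministic sizes satisfying*
$$
\sum_{\alpha\in T}z_\alpha\le22\,d\,\bar m\log(4\bar m)+16\,\bar m\,\frac{\mathcal N(T)}{\log K},
$$
*such that every $u$ for which (3) holds satisfies*
$$
\mathbb E\|u-u^\star\|^2\le3K\Big(2C_2\sum_{\alpha\ne D}e_\alpha(u)^2+\sum_{\alpha\in\mathcal L(T)}e^{\rm dis}_\alpha(u)^2\Big).
$$

For the functions (7), the last bound equals $3Ke(u)^2$, and we may take $\bar m=4$ and $z_{\alpha^c}=2$. The two parts of the theorem then match up to constants.

For a perfect binary tree, $\kappa(D)=(\sqrt d-1)/(\sqrt2-1)$, so $\mathcal N(T)\le6d$. A constant sample size loses a small power of $d$, by (5). Giving more points to the nodes near the root removes this loss at total cost $O(d)$.

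For the linear tree, $\mathcal N(T)=(d-1)^2$. A bounded quasi-optimality constant on the family (7) requires order $d^2$ evaluations, and a polynomial one requires order $d^2/\log d$. On both trees the network has $O(d)$ parameters.

## 5 Conclusions

The exponential dependence on the depth in [8] is a property of the algorithm. It occurs for a trigonometric polynomial of rank two, with exact principal components, and no stable selection of fresh optimal samples through their Gram matrices prevents it. For large ranks and large oversampling, the worst-case growth rate per level is asymptotically $m/n$. For this algorithm, trees with the same storage complexity can therefore have very different sampling costs.

The lower bound concerns one pass from the leaves to the root, with prescribed ranks and fresh points at each node. It does not cover methods that reuse points between levels, such as nested interpolation, or methods that perform several sweeps.

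## References

[1] A. Bucci and G. Verzella. Randomized algorithms for streaming low-rank approximation in tree tensor network format. arXiv:2412.06111.

[2] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.

[3] X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019. arXiv:1711.10051.

[4] A. Cohen and G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3, 2017.

[5] M. Eigel, R. Schneider and P. Trunschke. Convergence bounds for empirical nonlinear least-squares. arXiv:2001.00639.

[6] L. Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.* 31, 2010.

[7] C. Haberstich, A. Nouy and G. Perrin. Boosted optimal weighted least-squares. *Math. Comp.* 91, 2022. arXiv:1912.07075.

[8] C. Haberstich, A. Nouy and G. Perrin. Active learning of tree tensor networks using optimal least-squares. arXiv:2104.13436.

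[9] W. Hackbusch. *Tensor Spaces and Numerical Tensor Calculus.* Springer, 2012.

[10] D. Hayes, J.-M. Qiu and T. Shi. An efficient projection enhanced interpolation based tensor train decomposition. arXiv:2602.07653.

[11] D. Huang, J. Niles-Weed, J. A. Tropp and R. Ward. Matrix concentration for products. *Found. Comput. Math.* 22, 2022.

[12] B. Leys, K. Meerbergen, N. Vannieuwenhoven and M. Vivet. An efficient randomized hierarchical Tucker decomposition. arXiv:2610.41554.

[13] R. A. Meyer, W. Swartworth and D. P. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. arXiv:2502.08029.

[14] A. Nouy. Higher-order principal component analysis for the approximation of tensors in tree-based low-rank formats. *Numer. Math.* 141, 2019.

[15] I. Oseledets and E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. *Linear Algebra Appl.* 432, 2010.

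[16] Z. Qin, A. Lidiak, Z. Gong, G. Tang, M. B. Wakin and Z. Zhu. Error analysis of tensor-train cross approximation. arXiv:2207.04327.

[17] D. V. Savostyanov. Quasioptimality of maximum-volume cross interpolation of tensors. *Linear Algebra Appl.* 458, 2014.

[18] P. Trunschke. Convergence bounds for nonlinear least squares and applications to tensor recovery. arXiv:2108.05237.

[19] D. E. Tyler. Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika* 74, 1987.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.2

We may assume that $f\perp V_\alpha$. The coefficient vector of $Q_\alpha f$ is $G^{-1}b$, where $b=\frac1n\sum_iw(x^i)f(x^i)\varphi(x^i)$. Hence $\|Q_\alpha f\|\le|b|/(1-\delta)$. Under $\rho^{\otimes n}$ the terms of $b$ are independent and centered, so
$$
\mathbb E|b|^2=\frac1n\int w|\varphi|^2f^2\,d\mu_\alpha\le\frac mn\|f\|^2.
$$
By [7, Theorem 2.5], an independent sample of the stated size satisfies $\|G-I\|_{\rm op}\le\delta$ with probability at least $1-\eta$. The best of $M$ samples has law at most $M\rho^{\otimes n}$, and it is accepted with probability at least $1-\eta^M$. The accepted sample thus has law at most $M(1-\eta^M)^{-1}\rho^{\otimes n}$. ∎

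### A.2 Proof of Lemma 3.1

For a node $\beta\not\ni1$, let $R_\beta$ be the product of the $x_\nu$, $\nu\in\beta$, in decreasing order of $\nu$. Set $R_k=R_{\alpha_k\setminus\alpha_{k-1}}$. Under $\mu$, the matrices $R_1,\dots,R_L$ are independent and uniform. Define
$$
\psi_k=R_k\cdots R_1x_1,\qquad\xi_k=R_k\cdots R_1\xi(x_1),\qquad\Psi_k=\psi_k+\varepsilon\xi_k.
$$
For $k<L$ we have
$$
u=b^T\Psi_k,\qquad b=(R_L\cdots R_{k+1})^T\mathbf e_p, \tag{8}
$$
where $b$ depends only on $x_{\alpha_k^c}$ and is uniform on the sphere. So $W_{\alpha_k}$ is spanned by the components of $\Psi_k$. They are linearly independent, since their odd parts in $x_1$ are.

For $\beta\not\ni1$ we have $u=b^TR_\beta b'$, where $b'$ depends on the variables before $\beta$ and $b$ on those after $\beta$. The values of $b'$ span $\mathbb R^p$. So do those of $b$, unless $d\in\beta$, in which case $b=\mathbf e_p$. Hence $W_\beta=\{f(R_\beta):f\in F\}$ if $d\notin\beta$, and $W_\beta$ is spanned by the last row of $R_\beta$ otherwise. This gives the ranks, and shows that $W_{\{\nu\}}\subset V_\nu$ for $\nu\ge2$.

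The function $u_0$ belongs to $\mathcal T_r^T(V)$. The difference $u-u_0$ is even in $x_1$, while the elements of $V_1$ are odd. With (8), this gives the norm and the errors.

The determinant of the coordinates in $W_\alpha$ of $r_\alpha$ functions $u(\cdot,x^j_{\alpha^c})$ is a nonzero real-analytic function on a connected manifold. It is therefore almost surely nonzero. The projected functions then span $Q_\alpha W_\alpha$, whose dimension is at most $r_\alpha$, so $\widehat U_\alpha=Q_\alpha W_\alpha$. Exact principal components give the same space. Finally, $W_\alpha\subset\bigotimes_{\beta\in S(\alpha)}W_\beta$. By induction from the leaves, $W_\alpha\subset V_\alpha$ and $\widehat U_\alpha=W_\alpha$ whenever $1\notin\alpha$. ∎

### A.3 Proof of Theorem 3.2

We write $\langle\cdot\rangle$ for integration with respect to $\mu$, with the random choices of the algorithm held fixed, and $\|X\|_\ell=\langle|X|^\ell\rangle^{1/\ell}$. Constants $C$ may change from line to line. These constants, and the thresholds implied by "small", depend only on $p$, $\delta$ and the moment exponent in use. They never depend on $k$, the tree or the sample sizes.

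We use Burkholder's inequality [2], combined with Minkowski's inequality, in the following form. On any probability space, for $\ell\ge2$ and martingale differences $X_i$ with values in a fixed Euclidean space,
$$
\Big\|\sum_iX_i\Big\|_\ell^2\le C\sum_i\|X_i\|_\ell^2. \tag{9}
$$

For $k<L$, write $U_k=\widehat U_{\alpha_k}$. The output belongs to $U_k\otimes L^2_{\mu_{\alpha_k^c}}$. The elements of $U_k$ are odd in $x_1$ and $\xi_k$ is even, so (8) gives
$$
p\|u-u^\star\|^2\ge\mathcal E_k:=\langle|\Psi_k-P_{U_k}\Psi_k|^2\rangle=\varepsilon^2+\langle|\psi_k-P_{U_k}\psi_k|^2\rangle. \tag{10}
$$

#### Parametrization of the learned spaces

A *perturbation* is a map $J:SO(p)\to\mathbb R^{p\times p}$ with mean zero such that the entries of $J(R)R$ belong to $F$. Its *size* is $j=p^{-1}\int|J(R)|^2dR$.

Let the components of $f:SO(p)\to\mathbb R^q$ form an orthonormal basis of $F$. Since $F$ is translation invariant, $|f(R)|^2=q$ for all $R$. It follows that
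$$
|J(R)|^2\le mj\quad\text{for all }R. \tag{11}
$$
Given perturbations $J_1,\dots,J_k$ of sizes $j_1,\dots,j_k$, put $s_k=j_1+\dots+j_k$, with $s_0=s_{-1}=0$. Define
$$
A_0=I,\qquad A_k=(I+J_k(R_k))R_kA_{k-1}R_k^T,\qquad\Phi_k=A_k\psi_k.
$$
Thus $\Phi_0=x_1$ and $\Phi_k=(I+J_k(R_k))R_k\Phi_{k-1}$. We will show that $U_k$ is spanned by the components of such a vector $\Phi_k$, as long as the error is small. Under $\mu$, the vector $\psi_k$ is uniform on the sphere and independent of $(R_1,\dots,R_k)$, hence of $A_k$.

The first lemma is an estimate for products of random matrices near the identity, in the spirit of [11].

**Lemma A.1.** *The mean of $A_k$ is $I$, and for $k\ge1$ its conditional mean given $R_k$ is $I+J_k(R_k)$. There is a matrix-valued function $H$ of $R_1,\dots,R_k$ with*
$$
\langle H\rangle=0,\qquad\langle|H|^2\rangle=ps_k,\qquad\langle|H\theta|^2\rangle\ge s_{k-1}\quad(\theta\in S^{p-1}),
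$$
*and with the following property. For each $\ell\ge2$, if $s_k$ is small, then $A_k$ is everywhere invertible and*
$$
\|A_k^{\pm1}-I\|_\ell\le C\sqrt{s_k},\qquad\|A_k^{\pm1}-I\mp H\|_\ell\le Cs_k.
$$

*Proof.* Write $A=A_k$ and $s=s_k$. Let $O_i=R_k\cdots R_{i+1}$, with $O_k=I$, and set
$$
\hat J_i=O_iJ_i(R_i)O_i^T,\qquad H=\sum_{i=1}^k\hat J_i,\qquad N_i=(I+\hat J_k)\cdots(I+\hat J_i),\qquad N_{k+1}=I.
$$
Then $A=N_1$. Reveal the matrices in the order $R_k,R_{k-1},\dots,R_1$. Both $\hat J_i$ and $N_i-N_{i+1}=N_{i+1}\hat J_i$ are martingale differences. This gives the statements on means and the value of $\langle|H|^2\rangle$. It also gives
$$
\langle|H\theta|^2\rangle=\sum_i\langle|J_i(R_i)O_i^T\theta|^2\rangle.
$$
For $i<k$, the vector $O_i^T\theta$ is uniform and independent of $R_i$, so the $i$-th term equals $j_i$.

Let $a=\max_i\|N_i-I\|_\ell$. By (9) and (11), $a\le C\sqrt s\,(1+a)$, so $a\le C\sqrt s$ for small $s$. Applying (9) to $A-I-H=\sum_i(N_{i+1}-I)\hat J_i$ gives $\|A-I-H\|_\ell\le Cs$.

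If $|J|\le1/2$, then $\log\det(I+J)\ge\operatorname{tr}J-|J|^2$. For $ms\le1/4$ we therefore have
$$
\det A\ge\exp\Big(\sum_i\operatorname{tr}J_i(R_i)-ms\Big).
$$
The traces are independent, centered and bounded by $\sqrt{pmj_i}$. Hoeffding's lemma gives $\langle(\det A)^{-\ell}\rangle\le\exp(Cs)$. Cramer's rule and Hölder's inequality, with the preceding bounds for larger exponents, now give $\|A^{-1}\|_\ell\le C$. The estimates for the inverse follow in the same way from
$$
A^{-1}-I=-(A-I)+A^{-1}(A-I)^2.\qquad∎
$$

Put $\Sigma=\langle(A_k-I)(A_k-I)^T\rangle$. By independence of $\psi_k$ and $A_k$,
$$
\langle\Phi_k\psi_k^T\rangle=I/p,\qquad\langle\Phi_k\Phi_k^T\rangle=(I+\Sigma)/p. \tag{12}
$$

**Lemma A.2.** *Suppose that $U_k$ is spanned by the components of $\Phi_k$. If $k\ge1$, then $\mathcal E_k\ge j_k/(1+pj_k)$. If $s_k$ is small, then $\mathcal E_k\ge\varepsilon^2+s_k/2$.*

*Proof.* By (12),
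$$
\mathcal E_k-\varepsilon^2=1-\frac1p\operatorname{tr}(I+\Sigma)^{-1}\ge\frac1p\,\frac{\operatorname{tr}\Sigma}{1+\operatorname{tr}\Sigma}.
$$
Conditioning on $R_k$ and using Jensen's inequality gives $\operatorname{tr}\Sigma\ge pj_k$. For small $s_k$, Lemma A.1 gives $\operatorname{tr}\Sigma\ge(\sqrt{ps_k}-Cs_k)^2$. ∎

We will follow the quantities
$$
Y_k=\varepsilon^2+s_k,\qquad\Delta_k=1-Y_{k-1}/Y_k.
$$
In particular, $Y_0=\varepsilon^2$ and $\Delta_0=0$.

#### The residual conditionally on the Gram matrix

Fix $0\le k\le L-2$, and condition on all computations before the node $\alpha_{k+1}$. Suppose that $U_k$ is spanned by the components of $\Phi=\Phi_k$, and that $Y_k$ is small. Write $A=A_k$ and $R=R_{k+1}$. By Lemma 3.1 and (12), the space $V_{\alpha_{k+1}}$ has dimension $m$ and orthonormal basis
$$
\varphi=\sqrt p\,(I+\Sigma)^{-1/2}\Phi\otimes f(R).
$$
Since $A$ is invertible, $\Phi$ never vanishes. Write $\Phi=\lambda\theta$, where $\lambda\in\mathbb R$ and $\theta$ is a unit vector whose first nonzero coordinate is positive. Then
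$$
w^{-1}=\lambda^2h(\theta),\qquad h(\theta)=\theta^T(I+\Sigma)^{-1}\theta\in[1/2,1].
$$
The factor $\lambda$ cancels in $\pi$, so $\pi$ is a function of $(\theta,R)$.

We have $\psi_k=\lambda A^{-1}\theta$, and hence $|\lambda|^{-1}=|A^{-1}\theta|$. The vector to be projected is
$$
\Psi_{k+1}=R\Phi+\lambda y,\qquad y=R\big((A^{-1}-I)\theta+\varepsilon\xi_k/\lambda\big). \tag{13}
$$

**Lemma A.3.** *Let $\mathbb E'$ denote expectation under the optimal measure $\rho$ of $V_{\alpha_{k+1}}$, conditionally on $(\theta,R)$. If $Y_k$ is small, then for all $(\theta,R)$,*
$$
\mathbb E'|y-\mathbb E'y|^2\ge Y_{k-1}-CY_k^{3/2},\qquad\mathbb E'|y|^4\le CY_k^2.
$$

*Proof.* Write $s=s_k$. Under $\mu$ and given the rotations, the direction $\Phi/|\Phi|$ has density $v\mapsto(\det A)^{-1}|A^{-1}v|^{-p}$ on the sphere. This is the angular central Gaussian law [19], obtained by integrating a Gaussian density along rays. Passing from $\mu$ to $\rho$ multiplies the joint density by $|A^{-1}v|^{-2}h(v)$.

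Both factors are even in $v$. So under $\rho$ and given $(\theta,R)$, the sign of $\lambda$ is uniform and independent of $(R_1,\dots,R_k)$. With respect to the uniform measure, these rotations have conditional density
$$
\Lambda/\langle\Lambda\rangle,\qquad\Lambda=(\det A)^{-1}|A^{-1}\theta|^{-p-2}.
$$
Here and in the rest of this proof, $\theta$ is a fixed vector.

Since $|A^{-1}\theta|^{-1}\le|A|$, we have
$$
|\Lambda-1|\le C|A^{-1}-I|\,(1+|A|+|A^{-1}|)^C.
$$
Lemma A.1 and Hölder's inequality give, uniformly in $\theta$,
$$
\big\|\Lambda/\langle\Lambda\rangle-1\big\|_2\le C\sqrt s. \tag{14}
$$
Let $X=(A^{-1}-I)\theta$. Lemma A.1 gives $\|X\|_8\le C\sqrt s$ and $\|X+H\theta\|_2\le Cs$. With (14) and the Cauchy–Schwarz inequality, we obtain
$$
|\mathbb E'X|\le Cs,\qquad\mathbb E'|X|^2\ge s_{k-1}-Cs^{3/2},\qquad\mathbb E'|X|^4\le Cs^2.
$$
Changing the sign of $\lambda$, with $\theta$ and the rotations fixed, changes $x_1$ into $-x_1$. This leaves $X$ and $\xi_k$ unchanged. The vector $\xi_k/\lambda$ is therefore centered and uncorrelated with $X$, and its length is $|\theta+X|$. Hence
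$$
\mathbb E'|y-\mathbb E'y|^2=\mathbb E'|X-\mathbb E'X|^2+\varepsilon^2\mathbb E'|\theta+X|^2\ge s_{k-1}-Cs^{3/2}+\varepsilon^2(1-Cs).
$$
This gives the first claim. The second follows from $|y|\le|X|+\varepsilon(1+|X|)$. ∎

#### One step of the algorithm

Let $\mathcal G$ be the $\sigma$-field generated by the earlier computations, the auxiliary random variables of the selection, and the pairs $(\theta,R)$ of all candidates at the node $\alpha_{k+1}$. The number $z=z_{\alpha_{k+1}}$, the selected indices and the weights are $\mathcal G$-measurable. The candidates remain independent given $\mathcal G$. Consequently, given $\mathcal G$, the values $y_1,\dots,y_z$ of $y$ at the selected points are independent and satisfy the bounds of Lemma A.3.

The $\mathbb R^p$-valued functions with components in $V_{\alpha_{k+1}}$ are the functions $K(R)\Phi$ with $K\in F^{p\times p}$. By (13),
$$
Q_{\alpha_{k+1}}\Psi_{k+1}=(R+K(R))\Phi, \tag{15}
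$$
where $K$ minimizes $\sum_i\tilde\omega_i|y_i-K(R^i)\theta_i|^2$. Here $(\theta_i,R^i)$ is the pair at the $i$-th selected point, and $\tilde\omega_i=\omega_i/h(\theta_i)$.

Set $a(\theta,R)=\sqrt p\,\theta\otimes f(R)$. Its components are orthonormal for the uniform measure on $S^{p-1}\times SO(p)$, and $|a|^2=m$. We identify $K$ with the matrix $\mathbf K\in\mathbb R^{p\times m}$ such that $K(R)\theta=\mathbf Ka(\theta,R)$. Then $|\mathbf K|^2=p^{-1}\int|K(R)|^2dR$.

Let $a_i=a(\theta_i,R^i)$. By admissibility,
$$
\tilde G:=\sum_i\tilde\omega_ia_ia_i^T=\big((I+\Sigma)^{1/2}\otimes I\big)\,G\,\big((I+\Sigma)^{1/2}\otimes I\big)\succeq(1-\delta)I.
$$
The vectors $\zeta_i=\tilde\omega_i\tilde G^{-1}a_i$ are $\mathcal G$-measurable, and
$$
\mathbf K=\sum_iy_i\zeta_i^T,\qquad\sum_ia_i\zeta_i^T=I_m,\qquad\sum_i|\zeta_i|\le\frac{2\sqrt m}{1-\delta}. \tag{16}
$$

Part of $K$ only changes the basis of the new space, and we now separate that part. The components of $\sqrt p\,R\theta$ are orthonormal, so $\sqrt p\,R\theta=\Omega a(\theta,R)$ for a matrix $\Omega$ with $\Omega\Omega^T=I_p$. The orthogonal projector $\Pi=I_m-\Omega^T\Omega$ satisfies
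$$
\operatorname{tr}\Pi=m-p,\qquad|\Pi a_i|^2=m-p. \tag{17}
$$
Write $K(R)=BR+K^\perp(R)$, where $B=\sqrt p\,\mathbf K\Omega^T$ and $K^\perp$ corresponds to $\mathbf K\Pi$. The identity $\Pi\Omega^T=0$ gives $\int K^\perp(R)R^TdR=0$. By (16), Minkowski's inequality and Lemma A.3,
$$
\mathbb E(|B|^4\mid\mathcal G)\le CY_k^2. \tag{18}
$$

Suppose first that $I+B$ is invertible. Then $J_{k+1}(R)=(I+B)^{-1}K^\perp(R)R^T$ is a perturbation, and (15) equals $(I+B)\Phi_{k+1}$. By Lemma 3.1, the components of $\Phi_{k+1}$ span $U_{k+1}$. Moreover,
$$
j_{k+1}\ge\frac{|\mathbf K\Pi|^2}{(1+|B|)^2}. \tag{19}
$$

Suppose instead that $(I+B)b=0$ for a unit vector $b$. By (12) and (15),
$$
\langle(Q_{\alpha_{k+1}}\Psi_{k+1})\psi_{k+1}^T\rangle=(I+B)/p.
$$
So $b^T\psi_{k+1}$ is orthogonal to $U_{k+1}$, and $\mathcal E_{k+1}\ge1/p$. In this case we set $j_{k+1}=Y_{k+1}=\infty$ and $\Delta_{k+1}=1$.

**Lemma A.4.** *If $Y_k$ is small and $\Delta_k\le1/2$, then*
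$$
\mathbb E(\Delta_{k+1}\mid\mathcal G)\ge\frac{m-p}{z+C}\Big(1-\Delta_k-C\sqrt{Y_k}\Big).
$$

*Proof.* All expectations are conditional on $\mathcal G$. By (16), (17) and the Cauchy–Schwarz inequality,
$$
m-p=\sum_i(\Pi a_i)^T\Pi\zeta_i\le\sqrt{z(m-p)}\,\Big(\sum_i|\Pi\zeta_i|^2\Big)^{1/2}.
$$
Thus $\sum_i|\Pi\zeta_i|^2\ge(m-p)/z$.

By Lemma A.3, each $y_i$ has variance at least $\chi Y_k$, where $\chi=1-\Delta_k-C\sqrt{Y_k}\in[1/4,1]$. Let $Z=|\mathbf K\Pi|^2/Y_k$ and $\bar Z=\mathbb EZ$. By independence,
$$
\bar Z\ge\frac{|\mathbb E\mathbf K\Pi|^2}{Y_k}+\chi\sum_i|\Pi\zeta_i|^2\ge\chi\,\frac{m-p}z. \tag{20}
$$
Apply (9) with $\ell=4$ to the centered part of $\mathbf K\Pi$, and use the fourth moment bound of Lemma A.3. This gives
$$
(\mathbb EZ^2)^{1/2}\le C\Big(\frac{|\mathbb E\mathbf K\Pi|^2}{Y_k}+\sum_i|\Pi\zeta_i|^2\Big)\le C\bar Z. \tag{21}
$$
By (19), $\Delta_{k+1}\ge Z/((1+|B|)^2+Z)$. This also holds in the singular case. The Cauchy–Schwarz inequality, (18) and (21) yield
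$$
\bar Z^2\le\mathbb E\Delta_{k+1}\cdot\mathbb E\big[Z(1+|B|)^2+Z^2\big]\le\mathbb E\Delta_{k+1}\cdot\bar Z\big(1+C\sqrt{Y_k}+C\bar Z\big).
$$
The resulting lower bound for $\mathbb E\Delta_{k+1}$ increases with $\bar Z$. By (20),
$$
\mathbb E\Delta_{k+1}\ge\frac{m-p}{z+C}\cdot\frac{\chi}{1+C\sqrt{Y_k}},
$$
which implies the claim. ∎

#### Conclusion of the proof

Let $\tau'=\tau/3$. Choose $y_0\in(0,1/p]$ such that $2y_0$ is small in the sense of all the lemmas above, and such that $C\sqrt{y_0}\le\tau'$ for the constant $C$ of Lemma A.4. Choose $n_0\ge\max\{C,m/\tau'\}$, and set
$$
c=\frac{y_0}{2p},\qquad g_k=\frac{m-p}{z_{\alpha_k}+n_0}\le\tau'.
$$
If $\varepsilon^2>y_0$, then (5) follows from (10). The same is true if $U_0\ne V_1$, since then $\mathcal E_0\ge1/p$. We may therefore assume $Y_0\le y_0$ and condition on $U_0=V_1$. Construct $J_1,J_2,\dots$ as above. Stop at the first index $k_*$ with $Y_{k_*}>y_0$, or at $k_*=L-1$ if there is none.

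For $k<k_*$ we have
$$
\mathbb E(\Delta_{k+1}\mid\mathcal G)\ge g_{k+1}(1-\tau'-2\Delta_k).
$$
This follows from Lemma A.4 if $\Delta_k\le1/2$, and otherwise the right-hand side is negative. Since $g_{k+1}$ is $\mathcal G$-measurable and $1-x\le\exp(-x)$, the process
$$
\mathcal M_k=\prod_{i=1}^{\min(k,k_*)}(1-\Delta_i)\exp\big(g_i(1-\tau'-2\Delta_{i-1})\big)
$$
is a nonnegative supermartingale with $\mathcal M_0=1$. With probability at least $1-t$, we have $\mathcal M_{L-1}\le1/t$. We show that (5) holds on this event.

*Case 1: $Y_{k_*}>y_0$.* If $j_{k_*}>y_0$, then Lemma A.2, or the bound in the singular case, gives $\mathcal E_{k_*}\ge y_0/(1+py_0)\ge y_0/2$. Otherwise $s_{k_*}\le2y_0$, and Lemma A.2 gives $\mathcal E_{k_*}\ge Y_{k_*}/2\ge y_0/2$. By (10), $\|u-u^\star\|^2\ge c$.

*Case 2: $k_*=L-1$ and $Y_{L-1}\le y_0$.* We have $\prod_i(1-\Delta_i)=Y_0/Y_{L-1}$ and $\exp(-2g_i\Delta_{i-1})\ge(1-\Delta_{i-1})^{2\tau'}$. Therefore
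$$
\frac1t\ge\mathcal M_{L-1}\ge\Big(\frac{Y_0}{Y_{L-1}}\Big)^{1+2\tau'}\exp\Big((1-\tau')\sum_{i=1}^{L-1}g_i\Big).
$$
Since $(1-\tau')/(1+2\tau')\ge1-\tau$ and $t^{1/(1+2\tau')}\ge t$, this gives
$$
Y_{L-1}\ge t\,\varepsilon^2\exp\Big((1-\tau)\sum_{i=1}^{L-1}g_i\Big).
$$
By (10) and Lemma A.2, $\|u-u^\star\|^2\ge Y_{L-1}/(2p)$. As $e(u)^2=\varepsilon^2/p$, we obtain (5). ∎

*Justification of Remark 3.4.* The two terms of $u$ have orthogonal minimal subspaces, both for $\{1\}$ and for its complement. The singular values at this leaf are $1/2,1/2,\varepsilon/2,\varepsilon/2$. Hence $U_0=\operatorname{span}(\cos x_1,\sin x_1)$ and $e(u)^2=\varepsilon^2/2$. At the other nodes, the proof of Lemma 3.1 applies with $\xi_k=R_k\cdots R_2R_1^T\xi(x_1)$ for $k\ge1$. This is still a unit vector that is even in $x_1$. In the first step, (13) holds with $y=\varepsilon R^T\xi(x_1)/\lambda$, which is conditionally centered and has length $\varepsilon$. The rest of the proof is unchanged.

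### A.4 Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* Expanding in an orthonormal basis of $L^2_{\mu_{\alpha^c}}$ extends (2) to all $v\in L^2_\mu$. Conditionally on the earlier computations, it follows that
$$
(\mathbb E\|Q_\alpha v\|^2)^{1/2}\le\|P_{V_\alpha}v\|+\sqrt{\gamma_\alpha}\,\|v-P_{V_\alpha}v\|\le\sqrt{1+\gamma_\alpha}\,\|v\|.
$$
Take for $v$ the difference between $u$ and its best approximation of $\alpha$-rank at most $r_\alpha$. Since $Q_\alpha$ does not increase the $\alpha$-rank, (3) gives
$$
t_\alpha^2:=\mathbb E\|Q_\alpha u-P_{\widehat U_\alpha}Q_\alpha u\|^2\le C_2(1+\gamma_\alpha)e_\alpha(u)^2.
$$
Let $a_\alpha^2=\mathbb E\|u-P_{\widehat U_\alpha}u\|^2$ and $b_\alpha^2=\mathbb E\|u-P_{V_\alpha}u\|^2$. Since $\widehat U_\alpha\subset V_\alpha$,
$$
\|u-P_{\widehat U_\alpha}u\|^2=\|u-P_{V_\alpha}u\|^2+\|(I-P_{\widehat U_\alpha})P_{V_\alpha}u\|^2.
$$
The last norm is at most $\|Q_\alpha u-P_{V_\alpha}u\|+\|(I-P_{\widehat U_\alpha})Q_\alpha u\|$. Hence
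$$
a_\alpha^2\le b_\alpha^2+(\sqrt{\gamma_\alpha}\,b_\alpha+t_\alpha)^2\le\big(1+(1+\tau)\gamma_\alpha\big)\big(b_\alpha^2+(1+\tau^{-1})C_2e_\alpha(u)^2\big).
$$
At a leaf, $b_\alpha=e^{\rm dis}_\alpha(u)$. At any other node, $P_{V_\alpha}$ is the product of the commuting orthogonal projections $P_{\widehat U_\beta}$, $\beta\in S(\alpha)$, so $b_\alpha^2\le\sum_{\beta\in S(\alpha)}a_\beta^2$. Finally, $\mathbb E\|u-u^\star\|^2\le(1+\gamma_D)b_D^2$. Iterating these inequalities gives (6). ∎

*Proof of Corollary 3.6.* Consider $u_\varepsilon$ on the linear tree, where all the spaces $V_\alpha$ have dimension at most $m$. At every node, use the projection of Lemma 2.2 with $M=1$ and size $n$. Then (2) holds with
$$
\gamma=\frac{m}{n(1-\eta)(1-\delta)^2}.
$$
Note that $(m-p)/m=1-p^{-2}$ for $p\ge3$. Choose $p$ large and $\delta,\eta,\tau_0$ small, let $n_0$ be given by Theorem 3.2 for $(p,\delta,\tau_0)$, and then choose $n$ large. In this way we can ensure that
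$$
g:=(1-\tau_0)\frac{m-p}{n+n_0}>\vartheta\gamma.
$$
For each $L$ and sufficiently small $\varepsilon$, Theorem 3.2 with $t=1/2$ gives
$$
\mathbb E\|u-u^\star\|^2\ge\tfrac18\exp(g(L-1))\,e(u)^2.
$$
By Lemma 3.1, the modified right-hand side of (6) is at most $\exp(\vartheta\gamma(L+1))e(u)^2$. The ratio of the two bounds grows exponentially with $L$. ∎

### A.5 Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* We show by induction that the minimum for the subtree rooted at $\alpha$ is $\kappa(\alpha)^2$. This is clear if $\alpha$ is a leaf or if all its sons are leaves. Otherwise, let $b=1/n_\alpha\in(0,1)$. By homogeneity, the subtree of a son $\beta$ has minimal cost $\kappa(\beta)^2/(1-b)$. The minimum over $b$ of
$$
\frac1b+\frac1{1-b}\sum_{\beta\in S(\alpha)}\kappa(\beta)^2
$$
is $\kappa(\alpha)^2$. ∎

*Proof of Theorem 4.2.* (i) Fix $\nu$. The function (7) is symmetric in the other variables. After renumbering, Theorem 3.2 therefore applies to the path from $\{\nu\}$, with $p=2$ and $t=\tau=1/2$.

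Choose $\varepsilon$ such that $3Ke(u)^2<c$. By Markov's inequality, $\|u-u^\star\|^2\le3Ke(u)^2$ with probability at least $2/3$. This event intersects the event (5), so
$$
\sum_{\{\nu\}\subsetneq\alpha\subsetneq D}\frac1{n_\alpha+n_0}\le\log(12K).
$$
Since $n_\alpha\ge1$, the sum of $1/n_\alpha$ over all non-leaf nodes containing $\nu$ is at most
$$
1+(1+n_0)\log(12K)\le C\log K.
$$
This holds for every $\nu$, so Lemma 4.1 gives $\sum_\alpha n_\alpha\ge\mathcal N(T)/(C\log K)$. We also have $\sum_\alpha n_\alpha\ge d$, and the claim follows.

(ii) Let $(n_\alpha^*)$ be a minimizer in Lemma 4.1, extended by zero to the leaves. Use the projection of Lemma 2.2 with $M=1$, $\delta=\eta=1/2$ and
$$
z_\alpha=\Big\lceil10\,\bar m\log(4\bar m)+\frac{16\,\bar m\,n_\alpha^*}{\log K}\Big\rceil.
$$
The lemma applies because $d_{1/2}>1/10$, and it gives $\gamma_\alpha=8\bar m/z_\alpha$. The bound on $\sum_\alpha z_\alpha$ follows from $\#T\le2d$.

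At a leaf, $1+2\gamma_\alpha\le3$. Along any branch, the sum of $2\gamma_\alpha$ over the non-leaf nodes is at most $\log K$. Thus $\Theta_\alpha\le3K$ for $\tau=1$, and Theorem 3.5 gives the error bound. ∎
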